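# Nonparametric Regression over 3D Solids with Many Faces

Claude

*Autonomous unpublished manuscript*

*Abstract:* Smoothers for 3D point clouds avoid "leakage" by following the boundary of the solid that carries the data. Their convergence rates are proved for a fixed solid, and so do not say what a complicated boundary costs. We determine this cost. Consider $n$ observations of a bounded signal with $s$ square-integrable derivatives on a solid with $N$ flat or curved faces, with no condition on angles, gaps or thickness. The worst-case minimax risk is of order
$$\min\big\{1,\ n^{-2s/(2s+3)}+(N/n)^{s/(s+1)}+N^{3/2+o(1)}/n\big\}.$$
For $s\ge2$, truncated penalized splines on sufficiently fine triangulations attain this rate. For every $s$, so does a single estimator that knows neither the solid, nor $N$, nor $s$. The proof rests on a new geometric theorem. A polyhedron may require of order $N^2$ tetrahedra, but every solid with $N$ faces splits into $O(N^{3/2+\epsilon})$ curved cells of bounded complexity, and the exponent $3/2$ is optimal.

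## 1. Introduction

Measurements on three-dimensional (3D) point clouds arise in medical imaging, geology and engineering, and the solids that carry them often have many folds, cavities and thin walls. A smoother that averages across a wall mixes unrelated values, an error known as leakage (Ramsay, 2002). The usual remedy is to build the estimator on a triangulation of the domain; see Lai and Wang (2013), Arnone et al. (2022) and Pyeon et al. (2026). For 3D data, Li et al. (2021) introduced the trivariate penalized spline over triangulations (TPST), studied its convergence, and proposed its coefficients as a compressed form of the point cloud.

In that theory the domain is fixed, and its shape enters through unspecified constants. Bertin and Klutchnikoff (2026) describe the effect of local geometry on pointwise density estimation. We know of no global theory for a boundary whose complexity grows with the sample size, although intricate boundaries are the reason for using these methods. Three questions arise.

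First, how much data does a complicated solid require? A polygon with $N$ sides splits into $O(N)$ triangles, but a polyhedron with $N$ faces may need of order $N^2$ convex pieces (Chazelle, 1984). Counting spline coefficients therefore suggests that $n$ must exceed $N^2$.

Second, does the roughness penalty remove the excess coefficients? An answer requires eigenvalue bounds that do not deteriorate as gaps close and angles degenerate.

Third, what is lost when the solid is unknown? In practice it is reconstructed from the points, and a reconstruction can miss the thin walls that cause leakage.

In this article, we answer all three questions in the minimax sense. The critical sample size is $N^{3/2+o(1)}$. The penalty reduces the effective dimension to this level, however many tetrahedra are used. Not knowing the solid leaves the rate unchanged.

The main step is a partition of any solid with $N$ faces into $O(N^{3/2+\epsilon})$ curved cells. To our knowledge, no subquadratic bound was known even for general polyhedra. Vertical decomposition gives near-quadratic bounds (Agarwal et al., 2026), and the order $N^{3/2}$ was known for axis-parallel faces (Paterson and Yao, 1992). The closest work is Aronov et al. (2020), who use the polynomial partitions of Guth (2015) to cut $N$ disjoint triangles into $O(N^{3/2+\epsilon})$ pieces admitting a depth order. We borrow their recursive scheme and their distinction between faces that slice a cell and faces that end in it. Their recursion can discard the slicing faces. Ours cannot, because we must partition the space between the faces. The new ingredient is that few slicing faces border a region touching three or more faces.

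Section 2 states the geometric results, Section 3 defines the estimators, and Section 4 gives their risks. Section 5 discusses what remains open. All proofs are in the supplemental materials.

## 2. Solids, curved partitions and basic properties

### 2.1. Solids

A semialgebraic set has *complexity* at most $b$ if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. A *face* is a nonempty bounded set $T\subset\mathbb R^3$ of complexity at most $b$ that is relatively open in $\{F=0,\ \nabla F\ne0\}$, for some irreducible polynomial $F$ of degree at most $b$. Faces $T_1,\dots,T_N$ are *noncrossing* if $T_i\cap\overline{T_j}=\emptyset$ for $i\ne j$.

Let $\mathfrak S(N,b)$ be the class of nonempty open sets $\Omega\subset(0,1)^3$ whose boundary lies in the union of the closures of at most $N$ noncrossing faces. We call its members *solids*. For a fixed large $b$, it contains the class $\mathfrak P(N)$ of connected Lipschitz polyhedra in $(0,1)^3$ whose boundary is triangulated with at most $N$ triangles.

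Write $|\Omega|$ for volume. For an integer $s\ge1$, define the roughness
$$\mathcal E_s(f)=\sum_{|\alpha|=s}\frac{s!}{\alpha!}\int_\Omega (D^\alpha f)^2,\qquad f\in H^s(\Omega).$$
The TPST penalty is $\mathcal E_2$. Derivatives are taken inside $\Omega$, so $f$ may differ greatly on the two sides of a thin wall.

### 2.2. Partitions into curved cells

A *partition* of an open set is a finite family of disjoint open subsets covering it up to a null set. A *cell* is an open cell of a cylindrical algebraic decomposition; in particular, it is homeomorphic to an open cube.

**Theorem 1.** *For every $b$ and $\epsilon>0$ there is a constant $C$ such that every $\Omega\in\mathfrak S(N,b)$ has a partition into cells $X_1,\dots,X_M$ of complexity at most $C$, with*
$$M\le CN^{3/2+\epsilon},\qquad \sum_{i=1}^M(\operatorname{diam}X_i)^2\le CN .$$

### 2.3. Piecewise polynomials on curved cells

The cells may be very thin or have narrow necks. The next lemma shows that boundedly many further cuts make them suitable for approximation. Poincaré inequalities are known for convex sets (Payne and Weinberger, 1960) and for a fixed connected subanalytic set (Valette and Valette, 2021). Here the constant must depend on the complexity alone.

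**Lemma 1.** *Every bounded open set $X\subset\mathbb R^3$ of complexity at most $b$ has a partition into at most $C_b$ sets $Y$ such that*
$$\inf_{c\in\mathbb R}\|f-c\|_{L^2(Y)}\le C_b\operatorname{diam}(X)\,\|\nabla f\|_{L^2(Y)},\qquad f\in H^1(Y).$$
*The index of the set containing a point $p$, taken to be $0$ if there is none, can be chosen as a function of $p$ and the coefficients describing $X$ that is definable in the real exponential field $\mathbb R_{\exp}$.*

For disjoint open sets $X_1,\dots,X_M$ with a common complexity bound, intersect each $X_i$ with the open cubes of the grid $h\mathbb Z^3$ and apply Lemma 1 to each intersection. Denote the resulting partition by $\Pi_h(X_1,\dots,X_M)$. Put
$$\mathcal K(h)=|\Omega|h^{-3}+Nh^{-2}+N^{3/2+\epsilon}.$$
Let $\mathcal N_s(\Omega,\lambda)$ be the largest dimension of a subspace of $H^s(\Omega)$ on which $\mathcal E_s(f)\le\lambda\|f\|^2_{L^2(\Omega)}$.

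**Theorem 2.** *Let $\Omega\in\mathfrak S(N,b)$ and $h>0$, and take the cells of Theorem 1. With $C=C(b,s,\epsilon)$ and $c=c(s)>0$:*

*(i) The partition $\Pi_h(X_1,\dots,X_M)$ has at most $C\mathcal K(h)$ members. For each $f\in H^s(\Omega)$, some piecewise polynomial $g$ of degree less than $s$ on it satisfies $\|f-g\|_{L^2(\Omega)}^2\le Ch^{2s}\mathcal E_s(f)$.*

*(ii) $\mathcal N_s(\Omega,h^{-2s})\le C\mathcal K(h)$.*

*(iii) If $N\ge12$, some $\Omega'\in\mathfrak P(N)$ has $\mathcal N_s(\Omega',h^{-2s})\ge c\,(h^{-3}+Nh^{-2}+N^{3/2})$.*

**Remark 1.** For $s=1$, part (ii) says that the Neumann Laplacian of any solid has at most $C(|\Omega|\lambda^{3/2}+N\lambda+N^{3/2+\epsilon})$ eigenvalues in $[0,\lambda]$.

**Remark 2.** By Lemma 1, a partition into $M$ sets of bounded complexity gives $\mathcal N_1(\Omega,\lambda_0)\le CM$ for a small constant $\lambda_0$. Part (iii) therefore shows that the exponent $3/2$ in Theorem 1 cannot be lowered.

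## 3. Estimators

We observe independent, identically distributed pairs $(p_i,W_i)$, $i=1,\dots,n$, with $n\ge2$ and
$$W_i=m(p_i)+\xi_i .$$
The points $p_i$ have distribution $\mu$ on $\Omega$, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. Write $[g]=\max\{-1,\min(1,g)\}$.

### 3.1. Penalized splines on a known solid

Let $s\ge2$ and let $\mathcal S\subset H^s(\Omega)$ be finite-dimensional. Set $\widehat m=[\widehat g]$, where $\widehat g$ minimizes
$$\sum_{i=1}^n\{W_i-g(p_i)\}^2+\rho_n\mathcal E_s(g),\qquad g\in\mathcal S,\qquad \rho_n=nh^{2s}/|\Omega| .$$
Ties are broken by least coefficient norm. Let $\mathcal S_d^r(\triangle)$ denote the $C^r$ splines of degree $d$ on a tetrahedral partition $\triangle$. If $s=2$ and $\mathcal S=\mathcal S_d^r(\triangle)$ with $r\ge1$, then $\widehat g$ is the TPST estimator of Li et al. (2021).

### 3.2. An estimator for an unknown solid

Set aside $\lceil n/2\rceil$ observations for training, and relabel the others $1,\dots,l$. Let $p_{l+1}$ be the point at which $m$ is to be estimated.

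*Step 1.* For each $a=(b',M,q,s')\in\mathbb N^4$, consider all choices of disjoint, possibly empty, open sets $X_1,\dots,X_M\subset(0,1)^3$ of complexity at most $b'$. On each member of $\Pi_{1/q}(X_1,\dots,X_M)$, fit a polynomial of degree less than $s'$ to the training data by least squares, breaking ties by least coefficient norm. Extend by zero and truncate to $[-1,1]$.

*Step 2.* Record the values of these fits at $p_1,\dots,p_{l+1}$. They form a finite set $\mathcal G_a\subset[-1,1]^{l+1}$. Define a probability $\pi$ by spreading, for each $a$, the mass $\prod_{j=1}^4\{a_j(a_j+1)\}^{-1}$ evenly over $\mathcal G_a$.

*Step 3.* With $\beta=(2+4\sigma^2)^{-1}$ and $\sigma$ as in (A4) below, define
$$\pi_t(g)\propto\pi(g)\exp\Big\{-\beta\sum_{i<t}(W_i-g_i)^2\Big\},\qquad \widetilde m(p_{l+1})=\frac1{l+1}\sum_{t=1}^{l+1}\sum_g\pi_t(g)\,g_{l+1}.$$

## 4. Theoretical results

We use the following assumptions.

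- **(A1)** $\Omega\in\mathfrak S(N,b)$.
- **(A2)** $m\in\mathcal F_s(\Omega)=\{f\in H^s(\Omega):|f|\le1,\ \mathcal E_s(f)\le|\Omega|\}$.
- **(A3)** The density of $\mu$ is at most $A/|\Omega|$.
- **(A4)** $E(e^{u\xi_i}\mid p_i)\le e^{\sigma^2u^2/2}$ for all real $u$.

Assumption (A3) allows regions without data, and (A4) allows heteroscedastic errors. Define
$$\mathcal R_\epsilon(n,N)=\min\big\{1,\ n^{-2s/(2s+3)}+(N/n)^{s/(s+1)}+N^{3/2+\epsilon}/n\big\},$$
$$h_*=\min\big[1,\ \max\{n^{-1/(2s+3)},(N/n)^{1/(2s+2)}\}\big].$$
In this section, $C$ depends only on $b,s,\epsilon,A$ and $\sigma$.

### 4.1. Lower bound

**Theorem 3.** *Let $s\ge1$ and $N\ge12$. For uniform design and independent $N(0,1)$ errors,*
$$\sup_{\Omega\in\mathfrak P(N)}\ \inf_{\check m}\ \sup_{m\in\mathcal F_s(\Omega)}E\|\check m-m\|_\mu^2\ \ge\ c(s)\,\mathcal R_0(n,N),$$
*where the estimator $\check m$ may depend on $\Omega$.*

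### 4.2. Convergence rates

**Theorem 4.** *Under (A1)–(A4), for $s\ge2$, every finite-dimensional $\mathcal S\subset H^s(\Omega)$, and all $h,\epsilon>0$,*
$$E\|\widehat m-m\|_\mu^2\le4\inf_{g\in\mathcal S}\Big\{\|g-m\|_\mu^2+h^{2s}\frac{\mathcal E_s(g)}{|\Omega|}\Big\}+\frac{C\mathcal K(h)}n .$$
*Suppose that spaces $\mathcal S_1,\mathcal S_2,\dots$ satisfy $\operatorname{dist}_{H^s}(f,\mathcal S_k)\to0$ for each $f\in H^s(\Omega)$. Then, for $h=h_*$ and all large $k$, the estimator based on $\mathcal S_k$ has risk at most $C\mathcal R_\epsilon(n,N)$ uniformly over $\mathcal F_s(\Omega)$.*

**Remark 3.** The term $\mathcal K(h)/n$ involves neither the number nor the shapes of the tetrahedra. On a Lipschitz polyhedron, the approximation hypothesis holds for $\mathcal S_d^r(\triangle_k)$ with $r\ge s-1$, $d\ge8r+1$ and quasi-uniform triangulations of size tending to zero (Lai and Schumaker, 2007, Chapter 17). How large $k$ must be may depend on $\Omega$ and $n$.

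**Theorem 5.** *Under (A1)–(A4), for every $s\ge1$ and $\epsilon>0$,*
$$E\|\widetilde m-m\|_\mu^2\le C\mathcal R_\epsilon(n,N).$$
*The estimator $\widetilde m$ uses only the data and $\sigma$.*

**Remark 4.** Theorems 3 and 5 agree up to constants when $N\le n^\gamma$ for a fixed $\gamma<2/(s+3)$, and up to a factor $N^{\epsilon}$ always. For the TPST penalty, $s=2$, they give four regimes.

| Number of faces | Minimax risk |
|---|---|
| $N\le n^{1/7}$ | $n^{-4/7}$ |
| $n^{1/7}\le N\le n^{\gamma}$, $\gamma<2/5$ | $(N/n)^{2/3}$ |
| $n^{2/5}\le N\le n^{2/3}$ | $N^{3/2+o(1)}/n$ |
| $N\ge n^{2/3}$ | bounded away from zero |

## 5. Conclusions and discussion

A complicated boundary adds two terms to the classical rate. One comes from thin layers, each carrying a two-dimensional regression problem. The other comes from the $N^{3/2}$ nearly closed rooms that $N$ faces can create. Theorem 1 shows that no arrangement of faces is substantially worse.

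Two problems remain. We do not know whether the factor $N^\epsilon$ can be removed. Also, the estimator of Section 3.2 searches over exponentially many partitions, so it settles only the statistical cost of an unknown solid. Whether a polynomial-time method can match it is open.

---

# Supplemental Materials

## A. Proofs of the geometric results

### A.1. Preliminaries

We use the following known results. For (F1)–(F3), see Basu et al. (2006) and van den Dries (1998). Uniformity in the coefficients is obtained by treating them as additional variables.

**(F1)** Sets defined from sets of bounded complexity by a fixed first-order formula have bounded complexity and bounded Betti numbers, as do their connected components. They decompose into boundedly many $C^1$ cylindrical cells of bounded complexity. Any $k$ subsets of $\mathbb R^3$ of complexity at most $b$ have a compatible cylindrical decomposition with at most $C_bk^7$ cells, each of complexity at most $C_b$.

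**(F2)** (Hardt, 1980.) Given semialgebraic sets $G,O$ and finitely many semialgebraic subsets of $G\times O$, one can split $G$ into finitely many semialgebraic parts $G'$ with the following property. For $w_0\in G'$, there is a homeomorphism $(w,p)\mapsto(w,\Phi_w(p))$ of $G'\times O$, with $\Phi_{w_0}$ the identity, such that $\Phi_w$ carries the fibers of the given subsets over $w_0$ onto their fibers over $w$. The number and complexity of the parts are bounded in terms of the complexity of the data.

**(F3)** (Bézout.) If $\gamma\subset\mathbb R^3$ has dimension at most one and complexity at most $b$, and $\deg P\le D$ with $D\ge1$, then $\gamma\cap\{P\ne0\}$ has at most $C_bD$ components.

**(F4)** (Guth, 2015, Theorem 1.2.) Let $f_v$, $v\in\mathbb Z_2^k\setminus\{0\}$, be continuous real functions on the product of spheres $\prod_{j=1}^kS^{2^{j-1}}$. If negating the $j$th factor multiplies $f_v$ by $(-1)^{v_j}$ for all $j$ and $v$, then the $f_v$ have a common zero.

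**(F5)** (van den Dries and Speissegger, 2002.) The domain of a positive semialgebraic function $w(t,y)$, with $t\in\mathbb R^k$ and $y\in\mathbb R$, is covered by finitely many semialgebraic sets on each of which $y\ne\theta(t)$ and $w$ is within a factor $2$ of $c(t)|y-\theta(t)|^q$. Here $c,\theta$ are semialgebraic and $q\in\mathbb Q$.

**(F6)** The structure $\mathbb R_{\exp}$ is o-minimal (Wilkie, 1996). Hence the members of a definable family of univariate functions are piecewise monotone, with a uniformly bounded number of pieces. Also, definable families of sets have finite VC dimension (van den Dries, 1998, Chapters 3 and 5).

**(F7)** (Wongkew, 1993.) The zero set of a nonzero polynomial of degree at most $b$ meets at most $C_bk^2$ cubes of a $k\times k\times k$ grid.

In Sections A.2 and A.3, $P$ is a nonzero polynomial of degree at most $D$, where $D\ge1$, and $O=\{P\ne0\}$. Constants $C,C_0,C_1$ depend only on $b$, while $C_D$ may also depend on $D$.

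### A.2. Disjoint caps

Let $F$ be a polynomial, and let $\Sigma$ be a component of $O\cap\{F=0\}$ on which $\nabla F\ne0$. Then $\Sigma$ is a connected two-sided surface, closed in $O$. Each of its sides adjoins exactly one component of $O\setminus\Sigma$. If these two components differ, we call them *caps* of $F$ with *base* $\Sigma$.

Fix $1\le\delta\le b$. Let $\mathcal I$ be the semialgebraic set of irreducible polynomials of degree exactly $\delta$ whose coefficient vectors have Euclidean norm one. A *$k$-system* is a finite list of elements of $\mathcal I$, with repetitions allowed, together with $k$ caps for each entry, such that all the chosen caps are pairwise disjoint.

One surface can have of order $D^2$ caps. The next lemma says that only boundedly many surfaces can each contribute more than $CD$ caps to a disjoint family.

**Lemma A.1.** *There is $k\le CD$ such that every $k$-system has at most $C_D$ entries.*

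*Proof.* Put $k_0=1$ and $k_e=2k_{e-1}+C_1D$, with the integer $C_1$ chosen below. We show by induction on $e$ that a $k_e$-system contained in a semialgebraic set $\mathcal X\subset\mathcal I$ of dimension at most $e$ has length bounded in terms of $b$, $D$ and the complexity of $\mathcal X$. The lemma follows with $\mathcal X=\mathcal I$, since $k_e\le2^e(1+C_1D)$.

If $e=0$, there are boundedly many polynomials, each with boundedly many caps.

Let $e\ge1$. Parts of $\mathcal X$ of smaller dimension are covered by induction. By (F1), we may therefore assume that $\mathcal X=\{F_w:w\in G\}$ is a $C^1$ graph over a bounded open set $G\subset\mathbb R^e$. Write $w=(w',t)$ and $\dot F_w=\partial F_w/\partial t$.

The polynomial $\dot F_w$ is nonzero, has degree at most $\delta$, and is orthogonal to $F_w$. It is therefore coprime to $F_w$, and $\{F_w=\dot F_w=0\}$ has dimension at most one. The complexity of this curve depends only on $b$, and not on $\mathcal X$. By (F3), at most $C_1D$ caps of $F_w$ have a base meeting the curve. On the base of every other cap, $\dot F_w$ has a constant nonzero sign.

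Apply (F2) to the subsets of $G\times O$ defined by the signs of $F_w$ and $\dot F_w$ and by $\nabla F_w=0$. Refine the resulting parts of $G$ to a cylindrical decomposition. It suffices to bound the number of entries in one open cell $\{w'\in G',\ t_0(w')<t<t_1(w')\}$.

Fix an entry $w_0=(w',t^*)$ and a cap $U$ whose base $\Sigma$ misses the curve. Along the segment on which $w'$ is fixed, $U_t=\Phi_{(w',t)}(U)$ is a cap with base $\Sigma_t=\Phi_{(w',t)}(\Sigma)$. We claim that these caps are nested.

Suppose that $U$ lies on the side $F>0$ and that $\dot F<0$ on $\Sigma$. Both properties persist for all $t$. For a fixed $p\in O$, the set $\{t:p\in U_t\}$ is open. Suppose one of its components had a left endpoint $u>t_0(w')$. Then $p\in\Sigma_u$, and $F_{(w',t)}(p)>0$ for $t$ slightly larger than $u$. This contradicts $F_{(w',u)}(p)=0$ and $\dot F_{(w',u)}(p)<0$. Thus $U_t$ shrinks as $t$ increases. The other three cases follow by reversing the sign of $F$ or of $t$.

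Each entry consequently has at least $k_{e-1}$ chosen caps that shrink in a common direction. At least half of the entries share this direction, say that of increasing $t$. Choose $\eta\in(0,1)$ so small that all of them lie below the graph
$$t=(1-\eta)t_1(w')+\eta t_0(w'),$$
and move them up to it. The retained caps shrink, so they remain disjoint. We obtain a $k_{e-1}$-system in a set of dimension $e-1$, whose complexity is bounded independently of $\eta$. The induction hypothesis bounds its length. ∎

### A.3. Essential faces

Fix $N\ge1$ noncrossing faces, and let $\Gamma$ be the union of their closures. Let $\tau$ be open and semialgebraic. A component $V$ of $\tau\setminus\Gamma$ *touches* a face $T$ if $\overline V\cap\overline T\cap\tau\ne\emptyset$. Call $V$ *heavy* if it touches at least three faces, and *light* otherwise. Let $\operatorname{Ess}(\tau)$ be the set of faces touched by heavy components. We need two observations.

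(a) The set $V$ remains a component if all faces that it does not touch are deleted. Indeed, its boundary in $\tau$ lies in the closures of the faces it touches.

(b) If $T\in\operatorname{Ess}(\tau)$, there is a compact $L\subset\tau$ such that $T\in\operatorname{Ess}(\tau')$ for every open semialgebraic $\tau'\supset L$. By the curve selection lemma, we can take three arcs that run inside $V$ from a common point and end at touching points of $T$ and two other faces.

**Lemma A.2.** *The set $O\setminus\Gamma$ has at most $C_DN$ components. Moreover, summing over the components $\tau$ of $O$,*
$$\sum_\tau|\operatorname{Ess}(\tau)|\le CDN+C_D .$$

*Proof.* The frontier $\partial T=\overline T\setminus T$ is closed and has dimension at most one, so the frontiers disconnect no connected open set. Each component of $O\setminus\Gamma$ is therefore a component of $O$, or adjoins a side of a component of some $T\cap O$. Since the faces are noncrossing, each such side adjoins just one component. The first claim follows from (F1).

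Call a component of $T\cap O$ a *slice* if it is closed in $O$, and a *rim piece* otherwise. A rim piece has a limit point in $\partial T$. It therefore meets $\{p\in T:\operatorname{dist}(p,\partial T)=\eta\}$ for every small $\eta>0$. This level set has bounded complexity, and has dimension at most one for all but finitely many $\eta$. By (F3), the total number $R$ of rim pieces is at most $CDN$.

Let $S$ be the union of the slices. Form a graph whose vertices are the components $U$ of $O\setminus S$. Each slice gives an edge, possibly a loop, joining the components on its two sides. Let $\mathsf v$ and $\mathsf e$ be the numbers of vertices and edges. In the exact homology sequence
$$H_1(O)\to H_1(O,O\setminus S)\to H_0(O\setminus S)$$
over $\mathbb Z_2$, the middle group has dimension $\mathsf e$, by excision to disjoint collars of the slices. Hence $\mathsf e-\mathsf v\le\dim H_1(O)\le C_D$.

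Vertices of degree zero are components of $O$, so there are at most $C_D$ of them. Let $\Lambda$ be the number of vertices of degree one. Since $\sum_U(\deg U-2)=2(\mathsf e-\mathsf v)$,
$$\sum_{\deg U\ge3}\deg U\le3\sum_{\deg U\ge3}(\deg U-2)\le3\Lambda+C_D. \tag{A.1}$$

A slice of a face with polynomial $F$ is a component of $O\cap\{F=0\}$. A vertex of degree one is thus a cap based on its only slice, and these caps are pairwise disjoint. Apply Lemma A.1 for each degree $\delta\le b$. All but $C_D$ faces carry at most $CD$ such caps, and each remaining face carries at most $C_D$. Therefore $\Lambda\le CDN+C_D$.

Now let $V$ be heavy and let $U$ be the vertex containing it. A point where $V$ touches $T$ lies in the closure of a component of $T\cap O$. If that component is a slice, it is an edge at $U$. If it is a rim piece, the point lies on no slice. The point then belongs to $U$, and so does the whole rim piece. As $V$ touches three faces, either $\deg U\ge3$ or $U$ contains a rim piece.

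Thus each pair $(T,\tau)$ with $T\in\operatorname{Ess}(\tau)$ can be assigned a component of $T\cap\tau$ of one of three kinds:

- a rim piece;
- a slice at a vertex of degree at most two that contains a rim piece;
- a slice at a vertex of degree at least three.

The assignment is injective. By (A.1), the number of pairs is at most $R+2R+3\Lambda+C_D$. ∎

The next proof follows the scheme of Guth (2015), with essential faces in place of varieties entering a cell.

**Lemma A.3.** *There is $C_0\ge1$ such that, for every power of two $K\ge2$, the following holds when $N\ge N_0(K,b)$. Given a cube $Q$, there is a nonzero polynomial $P$ of degree at most $C_0K$ that vanishes on the boundaries of the $K^3$ congruent subcubes of $Q$, and for which the components $\tau$ of $\{P\ne0\}$ satisfy*
$$\sum_\tau|\operatorname{Ess}(\tau)|\le C_0KN,\qquad \max_\tau|\operatorname{Ess}(\tau)|\le C_0N/K^2 .$$

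*Proof.* Write $K^3=2^k$. Identify $S^{2^{j-1}}$ with the unit sphere of a space of polynomials of dimension $2^{j-1}+1$ and degree at most $C2^{j/3}$. For $\mathbf P=(P_1,\dots,P_k)$ in the product of these spheres, $\prod_jP_j$ has degree at most $CK$. For $w\in\mathbb Z_2^k$, put
$$q_w(\mathbf P)=\big|\operatorname{Ess}\{(-1)^{w_j}P_j>0\text{ for all }j\}\big|.$$
By Lemma A.2, $\sum_wq_w\le CKN$ everywhere once $N\ge N_0$. By (b), each $q_w$ is lower semicontinuous.

The functions $q_w^\eta(\mathbf P)=\inf_{\mathbf P'}\{q_w(\mathbf P')+\|\mathbf P-\mathbf P'\|/\eta\}$ are continuous and at most $q_w$. Apply (F4) to $f_v=\sum_w(-1)^{v\cdot w}q_w^\eta$. At a common zero $\mathbf P_\eta$, Fourier inversion shows that all the $q_w^\eta$ are equal. Each is therefore at most $CN/K^2$.

Let $\mathbf P$ be a limit point of $\mathbf P_\eta$ as $\eta\to0$. Since $q_w\ge q_w(\mathbf P)$ near $\mathbf P$, we have $q_w^\eta(\mathbf P_\eta)\ge q_w(\mathbf P)$ eventually along the subsequence. Hence $q_w(\mathbf P)\le CN/K^2$ for every $w$.

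Multiply $\prod_jP_j$ by the equations of the $3(K+1)$ grid planes to obtain $P$. Each $\tau$ lies in one sign set of $\mathbf P$, so (b) gives the bound on the maximum. Lemma A.2 gives the bound on the sum. ∎

### A.4. Proof of Theorem 1

Fix a power of two $K\ge2C_0$ such that
$$\frac{\log(C_0K)}{\log(K^2/C_0)}\le\frac32+\frac\epsilon2 .$$
From now on, constants may depend on $K$.

We build a tree. A node $v$ carries an open cube $Q_v$ and a set of $N_v\ge1$ faces, whose closures have union $\Gamma_v$. The root carries $(0,1)^3$ and all the faces. A node with $N_v<N_0$ is terminal. At any other node, apply Lemma A.3 to its own faces and cube. Each component $\tau\subset Q_v$ with $\operatorname{Ess}(\tau)\ne\emptyset$ gives a child, which carries the faces $\operatorname{Ess}(\tau)$ and the subcube containing $\tau$.

At depth $j$, the cubes have side $K^{-j}$, and
$$\sum_vN_v\le N(C_0K)^j,\qquad N_v\le N(C_0/K^2)^j. \tag{A.2}$$
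In particular, the depth is at most $J=\log N/\log(K^2/C_0)$.

Working upward, we partition each $Q_v\setminus\Gamma_v$ into *pieces*. At a terminal node, the pieces are the components of $Y=Q_v\setminus\Gamma_v$. At any other node, each light component $Y$ of each $\tau\setminus\Gamma_v$ is a piece.

By (a), a heavy component of $\tau\setminus\Gamma_v$ is also a component of $\tau\setminus\Gamma_{v'}$, where $v'$ is the child belonging to $\tau$. Intersect the pieces of $v'$ with $\tau$ and take components. Each resulting set is a connected subset of $\tau\setminus\Gamma_{v'}$, so it lies in a heavy component or misses all of them. Keep those of the first kind. They partition the heavy components.

By induction, every piece at the root is a component of a set
$$\tau_1\cap\dots\cap\tau_j\cap Y, \tag{A.3}$$
where $\tau_1,\dots,\tau_j$ lead to a node $v$ of depth $j$ and $Y$ is one of the sets introduced at $v$. Each of these $j+1$ sets has bounded complexity. For a light $Y$ this follows from (a), because at most two faces are needed to describe it. By Lemma A.2 and (A.2), there are at most $CN(C_0K)^j$ sets (A.3) of depth $j$.

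For each set (A.3), take a cylindrical decomposition compatible with its $j+1$ constituents. Keep the open cells that lie in the pieces arising from that set. By (F1), there are at most $C(j+1)^7$ of them, each of bounded complexity. Each lies in $Q_v$ and so has diameter at most $\sqrt3K^{-j}$.

These cells partition $(0,1)^3\setminus\Gamma$. They are connected and avoid $\partial\Omega$, so those meeting $\Omega$ partition $\Omega$. Finally,
$$M\le CN\sum_{j\le J}(j+1)^7(C_0K)^j\le CN^{3/2+\epsilon},$$
$$\sum_i(\operatorname{diam}X_i)^2\le CN\sum_{j\ge0}(j+1)^7(C_0/K)^j\le CN. \qquad ∎$$

### A.5. Proof of Lemma 1

We begin with a one-dimensional inequality. Let $\varrho$ be a monotone probability density on an interval of length $\ell$. If $|\phi(y)-\phi(x)|\le\int_x^yG$ for $x<y$, then
$$\operatorname{Var}_\varrho\phi\le\ell^2\int G^2\varrho. \tag{A.4}$$
Indeed, suppose that $\varrho$ is nondecreasing. Cauchy–Schwarz gives $|\phi(y)-\phi(x)|^2\varrho(x)\le\ell\int G^2\varrho$. Integrating against $\varrho(y)\,dx\,dy$ over $x<y$ proves (A.4).

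By scaling, assume $X\subset(0,1)^3$. By density and truncation, it suffices to treat bounded $C^1$ functions. Every subdivision below has boundedly many parts, and null sets are discarded.

*Step 1: reduction to the plane.* By (F1), assume
$$X=\{(x,y)\in B,\ g_0(x,y)<z<g_1(x,y)\},$$
with $g_0,g_1$ of class $C^1$. Subdivide $B$ so that a fixed pair $\psi$ among the four functions $x,y,g_0,g_1$ has the largest Jacobian in absolute value. This Jacobian is at least one in absolute value, so $\psi$ has finite fibers. After a further subdivision, $\psi$ is injective.

By Cramer's rule, all four functions have partial derivatives bounded by one in the coordinates $v=\psi(x,y)\in[0,1]^2$. Thus
$$(v,u)\mapsto\big(x,\ y,\ (1-u)g_0+ug_1\big),\qquad 0<u<1,$$
is a diffeomorphism onto the corresponding part of $X$, with bounded derivative. Its absolute Jacobian $w(v)$ is positive, integrable, semialgebraic and independent of $u$.

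Under a product measure, the variance is at most the sum of the expected variances in the separate factors. The factor $u$ is covered by (A.4). It remains to partition the $v$-domain into sets on which $\operatorname{Var}f\le C\,E|\nabla f|^2$ for the probability proportional to $w\,dv$.

*Step 2: a model weight.* Write $v=(t,y)$ and apply (F5). Changing the weight by a bounded factor changes only the constant in the inequality. Where $|\theta|>2$, we have $|y-\theta|\asymp|\theta|$ and may take $\theta=q=0$. After subdivision and possibly reflection in $y$, we may assume that the domain and weight are
$$t\in I,\quad a_0(t)<y-\theta(t)<a_1(t),\qquad w=c(t)\{y-\theta(t)\}^q .$$
Here $|\theta|\le2$, $0\le a_0<a_1\le3$, and $q$ lies in a finite set depending on $b$. We may also assume that $\theta$, $a_1$ and $r=a_0/a_1$ are monotone and $C^1$, and that either $r>0$ throughout $I$ or $r\equiv0$. In the latter case, integrability forces $q>-1$.

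Let $R(r,u)$ be the quantile function of the density proportional to $y^q$ on $(r,1)$. Differentiating $\int_R^1y^q\,dy=(1-u)\int_r^1y^q\,dy$ gives $\partial_rR=(1-u)(r/R)^q$. We claim that, for $0<r<1$,
$$\|\partial_rR(r,\cdot)\|_{L^2(0,1)}\le C\omega(r),\qquad\omega(r)=r^{-1}\{\log(e/r)\}^{-3/2}. \tag{A.5}$$
There are three cases.

- If $q>-1$, then $\partial_rR\le\max(1,r^q)$.
- If $q=-1$, then $R=r^{1-u}$, and the squared norm is $r^{-2}\int_0^1x^2r^{2x}\,dx\le C\omega(r)^2$.
- If $q<-1$, put $\kappa=-q-1$ and $\delta=\min(1,\kappa/4)$. Then $R^{-\kappa}\ge(1-u)r^{-\kappa}$ and $R\le1$, so $\partial_rR\le R/r\le r^{\delta-1}(1-u)^{-1/4}$.

This proves (A.5).

*Step 3: the weighted inequality.* Put $\lambda=1+|\theta'|+|a_1'|+|r'|\omega(r)$, omitting the last term if $r\equiv0$. Monotonicity and $\int_0^1\omega=2$ give $\int_I\lambda\le10$.

Given $t$, the variable $y$ is distributed as $y(t,u)=\theta+a_1R(r,u)$ with $u$ uniform. Define
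$$\bar f(t)=\int_0^1f\{t,y(t,u)\}\,du,\qquad G(t)^2=\int_0^1|\nabla f|^2\{t,y(t,u)\}\,du .$$
The conditional density is monotone, so (A.4) gives $\operatorname{Var}(f\mid t)\le9G(t)^2$. By (A.5) and Cauchy–Schwarz,
$$|\bar f(t_2)-\bar f(t_1)|\le C\int_{t_1}^{t_2}G\lambda\,dt .$$

In the variable $\int^t\lambda$, the marginal density is proportional to $\lambda^{-1}c\int_{a_0}^{a_1}y^q\,dy$. As a function of $t$, this is definable in $\mathbb R_{\exp}$. By (F6), we can cut $I$ into boundedly many intervals on which it is monotone. On each of them, (A.4) gives $\operatorname{Var}\bar f\le C\,EG^2$. Adding the conditional variance proves the inequality.

Carry out all these subdivisions with the coefficients of $X$ as parameters. The last is definable in $\mathbb R_{\exp}$ and the others are semialgebraic. This proves the final assertion. ∎

### A.6. Three solids, and the proof of Theorem 2

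The third example below adapts the classical packing of rods used by Paterson and Yao (1992). Its rooms communicate through pinholes, so a function with $s\ge2$ derivatives cannot vary freely between them. We overcome this by flattening one family of rods and placing the knots of a B-spline inside the rods.

**Lemma A.4.** *Let $s\ge1$, $N\ge12$ and $h>0$. There are $\Omega\in\mathfrak P(N)$ and $L\ge c(h^{-3}+Nh^{-2}+N^{3/2})$ functions $\phi_j\in H^s(\Omega)$ with disjoint supports such that*
$$|\phi_j|\le1,\qquad \frac cL\le\frac{\|\phi_j\|^2_{L^2(\Omega)}}{|\Omega|}\le\frac CL,\qquad \mathcal E_s(\phi_j)\le h^{-2s}\|\phi_j\|_{L^2(\Omega)}^2 .$$
*The constants depend only on $s$.*

*Proof.* It suffices to attain each of the three terms separately. Let $q=\lfloor c_0/h\rfloor$ for a small $c_0=c_0(s)$. If $q=0$, the third term dominates up to a constant, and the first two examples are not needed.

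*The cube.* Take $q^3$ translates of a smooth bump of width $1/q$.

*Plates.* Let $k=\lfloor N/12\rfloor-1$. Remove from the open unit cube the plates
$$[\tfrac18,\tfrac78]^2\times\big[\tfrac{2l-1}{2k+1},\tfrac{2l}{2k+1}\big],\qquad l=1,\dots,k .$$
Above $(\frac14,\frac34)^2$, the solid consists of $k+1$ separate layers. In each layer, take $q^2$ bumps in $(x,y)$ of width $1/(2q)$, constant in $z$.

*Rods.* Take the largest $k$ with $12(5k^2+1)\le N$. If $k\le s$, then $N$ is bounded and the constant function on the cube suffices. Otherwise, work in $(0,2k)^3$ and fix $0<\eta<1/4$.

On the $x$- and $y$-axes, the intervals $[2i,2i+1]$ have type 0 and the intervals $[2i+1,2i+2]$ have type 1. On the $z$-axis, $[l+\eta,l+1]$ has type 0 and $[l,l+\eta]$ has type 1. The *rods* are the products of types
$$(*,0,1),\qquad(1,*,0),\qquad(0,1,*),$$
where $*$ stands for $[0,2k]$. There are $5k^2$ rods, with disjoint interiors. They leave uncovered the set $\Omega_0$ formed by the *rooms*, of type $(0,0,0)$, and the flat *pockets*, of type $(1,1,1)$.

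Shrink each rod about its center by the factor $1-\delta$, and let $\Omega_\delta$ be the complement of the shrunken rods in the open cube. This is a connected Lipschitz polyhedron with at most $N$ triangles, and $|\Omega_\delta\setminus\Omega_0|\to0$ as $\delta\to0$.

Put $\kappa=\eta/4$ and $\nu=\kappa^3$. Let $B$ be the B-spline of degree $s-1$ with knots $0,\dots,s$, convolved with a standard mollifier supported in $(-\nu,\nu)$. Its derivatives of order below $s$ are bounded. Its $s$th derivative is $O(1/\nu)$ and vanishes at distance at least $\nu$ from $\mathbb Z$. Let $0\le\chi\le1$ be smooth, equal to one on $[0,1]^2$, and supported in $(-\frac12,\frac32)^2$. Define
$$\phi(x,y,z)=\chi(x,y)\,B\{z-\zeta(x,y)\},\qquad \zeta=\kappa(\sin\pi x+\sin\pi y).$$

The support of $\phi$ meets boundedly many rooms and pockets. Consider the exceptional set on which $z-\zeta$ is within $\nu$ of an integer. In a room, both sines are nonnegative and $z-\zeta>l+\nu$. An exceptional point must then have $z>l+1-\nu$ and $\zeta<\nu$. In a pocket, both sines are nonpositive, and an exceptional point must have $z<l+\nu$ and $|\zeta|<\nu$. In both cases $(x,y)$ is within $C\nu/\kappa$ of a corner. The exceptional set thus has volume $O(\nu^3/\kappa^2)$ in each room or pocket, and the $s$th derivatives of $\phi$ are $O(1/\nu)$ there.

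Elsewhere in a pocket, these derivatives are $O(1)$. Elsewhere in a room, they are $O(\kappa)$, because $\chi$ is constant, $B^{(s)}=0$, and every remaining term contains a derivative of $\zeta$. The roughness of $\phi$ over $\Omega_0$ is therefore at most
$$C(\nu/\kappa^2+\eta+\kappa^2)\le C\eta .$$

Translate $\phi$ by $(2i,\,2j,\,1+(s+1)l)$, for $0\le i,j<k$ and $0\le l<\lfloor(2k-1)/(s+1)\rfloor$. This gives $L\asymp k^3$ smooth functions with disjoint supports, and the same estimate applies to each. For small $\delta$, each has roughness at most $C\eta$ and squared norm of order one on $\Omega_\delta$. Also, $|\Omega_\delta|\asymp k^3$.

After rescaling to the unit cube, the ratio of roughness to squared norm is at most $C\eta(2k)^{2s}$. This is below $h^{-2s}$ if $\eta$ was chosen small enough. ∎

*Proof of Theorem 2.* At most $|X_i|h^{-3}$ grid cubes lie inside $X_i$. Any other cube meeting $X_i$ meets its boundary, which lies in an algebraic surface of bounded degree. By (F7), there are at most $C(1+h^{-1}\operatorname{diam}X_i)^2$ such cubes. Summing over $i$ and using both bounds in Theorem 1 gives the count in (i).

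On each member $Y$, choose $g$ of degree less than $s$ with $\int_YD^\alpha(f-g)=0$ for all $|\alpha|<s$. Applying Lemma 1 $s$ times and summing over $Y$ gives the error bound.

For (ii), apply (i) at scale $c'h$ with $c'$ small. The orthogonal projection onto the piecewise polynomials then has squared error at most $\frac12h^{2s}\mathcal E_s(f)$. It is therefore injective on any subspace where $\mathcal E_s(f)\le h^{-2s}\|f\|^2_{L^2(\Omega)}$.

For (iii), take the span of the functions in Lemma A.4. ∎

## B. Proofs of the statistical results

### B.1. Proof of Theorem 3

Let $h\le1$, and take the solid and functions of Lemma A.4. Put $\alpha^2=c'\min(h^{2s},L/n)$ with $c'$ small. The functions $\alpha\sum_j\omega_j\phi_j$, for $\omega\in\{0,1\}^L$, belong to $\mathcal F_s(\Omega)$.

Changing one coordinate of $\omega$ moves the function by a squared $L^2(\mu)$ distance of order $\alpha^2/L$. The corresponding Kullback–Leibler divergence is at most $Cn\alpha^2/L\le1$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) bounds the minimax risk below by
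$$c\min\{h^{2s},\ (h^{-3}+Nh^{-2}+N^{3/2})/n\}.$$
The choices $h=n^{-1/(2s+3)}$, $h=\min\{1,(N/n)^{1/(2s+2)}\}$ and $h=1$ give the three terms, each truncated at one. ∎

### B.2. Proof of Theorem 4

The following leave-one-out bound adapts an argument of Forster and Warmuth (2002) and Mourtada et al. (2021).

**Lemma B.1.** *Assume $|m|\le1$ and (A4). Let $\mathcal J$ be a nonnegative quadratic form on a finite-dimensional space $\mathcal S$, and let $\widehat g$ minimize $\sum_{i\le n}\{W_i-g(p_i)\}^2+\mathcal J(g)$ over $\mathcal S$. Let $H$ be the hat matrix of the same problem with $n+1$ observations. Then, for all $g\in\mathcal S$,*
$$E\|[\widehat g]-m\|_\mu^2\le4\|g-m\|_\mu^2+\frac{4\mathcal J(g)+(4\sigma^2+8)E\operatorname{tr}H}{n+1}.$$

*Proof.* Bold letters denote vectors of values at the $n+1$ points. We have $0\preceq H\preceq I$ and $\|H\mathbf m-\mathbf m\|^2\le\|\mathbf g-\mathbf m\|^2+\mathcal J(g)$. Hence
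$$E\|H\mathbf W-\mathbf m\|^2\le(n+1)\|g-m\|_\mu^2+\mathcal J(g)+\sigma^2E\operatorname{tr}H .$$

Let $\widehat g_{-i}$ be the fit without observation $i$, and put $e_i=\widehat g_{-i}(p_i)-m(p_i)$. This fit also solves the full problem when $W_i$ is replaced by $\widehat g_{-i}(p_i)$. By linearity,
$$(H\mathbf W-\mathbf m)_i=H_{ii}\xi_i+(1-H_{ii})e_i .$$
Given the design, the two terms are independent and the first is centered. Thus $\sum_iE\{(1-H_{ii})^2e_i^2\}\le E\|H\mathbf W-\mathbf m\|^2$.

Separating the cases $H_{ii}\le1/2$ and $H_{ii}>1/2$ gives
$$\{[\widehat g_{-i}](p_i)-m(p_i)\}^2\le4(1-H_{ii})^2e_i^2+8H_{ii}.$$
For each $i$, the expectation of the left side is the required risk. Average over $i$. ∎

Apply the lemma with $\mathcal J=\rho_n\mathcal E_s$. Choose an $L^2(\Omega)$-orthonormal basis of $\mathcal S$ that diagonalizes $\mathcal E_s$, with eigenvalues $\nu_k$. By (A3), the Gram matrix $G$ of the $n+1$ design points satisfies $EG\preceq2nA|\Omega|^{-1}I$.

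For $\delta>0$, the map $G\mapsto\operatorname{tr}\{G(G+\mathcal J+\delta I)^{-1}\}$ is concave and increasing, and it increases to $\operatorname{tr}H$ as $\delta\downarrow0$. Jensen's inequality and Theorem 2(ii) give
$$E\operatorname{tr}H\le\sum_k\frac1{1+h^{2s}\nu_k/(2A)}\le C\sum_{j\ge0}2^{-2sj}\,\mathcal K(2^{-j}h)\le C\mathcal K(h),$$
because $\mathcal K(2^{-j}h)\le2^{3j}\mathcal K(h)$ and $2s>3$. This proves the first assertion.

By Theorem 2(i), $\mathcal F_s(\Omega)$ is totally bounded in $L^2(\mu)$. Choose a finite $h_*^s$-net inside it. For all large $k$, each element of the net is within $h_*^s$ of some $g\in\mathcal S_k$ with $\mathcal E_s(g)\le2|\Omega|$. The infimum in the theorem is then at most $6h_*^{2s}$, uniformly in $m$.

If $N\le n$, the definition of $h_*$ gives $(h_*^{-3}+Nh_*^{-2})/n\le2h_*^{2s}$. The risk never exceeds $4$, so the second assertion follows in all cases. ∎

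### B.3. Proof of Theorem 5

We may assume $N\le n$. Take the cells of Theorem 1 with $\epsilon/2$ in place of $\epsilon$. Let $b'$ bound their complexity, and put $a=(b',M,\lceil1/h_*\rceil,s)$. Let $g^*$ be the corresponding fit in Step 1.

Apply Lemma B.1 to the training data with $\mathcal J=0$, so that $\operatorname{tr}H\le\dim\mathcal S$. Together with Theorem 2(i) and (A3), this gives
$$E\|g^*-m\|_\mu^2\le C\{h_*^{2s}+N^{3/2+\epsilon}/n\}. \tag{B.1}$$

*Size of the dictionary.* An element of $\mathcal G_a$ is determined by the training responses and by the indices that Lemma 1 assigns, for each $X_i$, to the $n+1$ points in their grid cubes. By (F6) and Sauer's lemma, one $X_i$ produces at most $(n+2)^C$ index patterns. Hence $|\mathcal G_a|\le(n+2)^{CM}$. Identifying $g^*$ with its vector of values, we obtain
$$\log\{1/\pi(g^*)\}\le CN^{3/2+\epsilon/2}\log(n+2). \tag{B.2}$$

*Aggregation.* We use the progressive mixture argument (Catoni, 2004; Juditsky et al., 2008). Let $(p_{l+1},W_{l+1})$ be a new observation. Condition on the training data and on all design points, so that $\pi$ is fixed. Put
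$$d_t(g)=g_t-m(p_t),\qquad \Delta_t(g)=(W_t-g_t)^2-\xi_t^2=d_t(g)^2-2d_t(g)\xi_t .$$
By (A4), $|d_t|\le2$ and the choice of $\beta$,
$$Ee^{-\beta\Delta_t(g)}\le e^{-\beta d_t(g)^2/2}\le1-\beta d_t(g)^2/4 .$$

Let $Z_t=\sum_g\pi(g)\exp\{-\beta\sum_{i\le t}\Delta_i(g)\}$, and let $\bar g^{\,t}$ be the mean of $\pi_t$. Jensen's inequality gives
$$E\log(Z_t/Z_{t-1})\le-\tfrac\beta4\,E\{\bar g^{\,t}_t-m(p_t)\}^2 .$$
On the other hand, $Z_0=1$ and $E\log Z_{l+1}\ge\log\pi(g^*)-\beta\sum_td_t(g^*)^2$. Summing over $t$ and removing the conditioning yields
$$\frac1{l+1}\sum_{t=1}^{l+1}E\{\bar g^{\,t}_t-m(p_t)\}^2\le4E\|g^*-m\|_\mu^2+\frac{4E\log\{1/\pi(g^*)\}}{\beta(l+1)}. \tag{B.3}$$

The construction of $\pi$ treats $p_1,\dots,p_{l+1}$ symmetrically, and $\pi_t$ uses no response with index $t$ or larger. Exchanging $p_t$ and $p_{l+1}$ shows that the $t$th term on the left equals $E\{\bar g^{\,t}_{l+1}-m(p_{l+1})\}^2$. By convexity, the left side of (B.3) is at least $E\|\widetilde m-m\|_\mu^2$.

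Combining (B.1)–(B.3),
$$E\|\widetilde m-m\|_\mu^2\le C\Big\{h_*^{2s}+\frac{N^{3/2+\epsilon}}n+\frac{N^{3/2+\epsilon/2}\log(n+2)}n\Big\}.$$
If $\log(n+2)\le N^{\epsilon/2}$, the last term is at most the second. Otherwise its numerator is bounded by a fixed power of $\log(n+2)$, and the term is at most $Cn^{-2s/(2s+3)}$. Since the risk is also at most $4$, the theorem follows. ∎
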